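# Deterministic Decision Trees Are Within a Logarithmic Factor of Nondeterministic Ones for Sums of Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tasks whose solution is the sum of the decisions of the applicable rules in a DRS (Decision Rule System) with $m$ rules. The decisions may lie in any abelian group, which covers counting applicable rules and evaluating additive tree ensembles. We prove that the minimum depth of a DDT (Deterministic Decision Tree) for such a task is at most $3\ln m+1$ times the minimum depth of an NDT (Nondeterministic Decision Tree). This holds for rules of any length and for any positive feature costs, and the factor is optimal up to a constant. A polynomial-time algorithm models a DDT whose depth is within a factor $O(\log^2 m)$ of both minima. We also construct uncertainty measures of quasi-polynomial value for these tasks. If decisions are instead multiplied in a fixed finite monoid, a logarithmic bound holds exactly when the monoid is a nilpotent group. Finally, for $\{0,1\}$-valued real sums over binary features of unit cost, sensitivity, degree and deterministic depth agree within a factor $O(\log^6 m)$.

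**Keywords**

Deterministic Decision Tree, Nondeterministic Decision Tree, Decision Rule System, Generalized Sparsity

## 1. Introduction

A DRS (Decision Rule System) specifies a solution for each input. A DT (Decision Tree) also specifies which features to compute, and in what order. When features are expensive, one wants to turn a given DRS into a DT of small depth.

Durdymyradov and Moshkov [1], continuing the book [2], study this question for a general solution map $\varphi$. They list five examples: the existence of an applicable DR (Decision Rule), the set of applicable DRs, their number, the set of their decisions, and their most frequent decision. For the minimum depths $h^d$ and $h^a$ of DDTs (Deterministic Decision Trees) and NDTs (Nondeterministic Decision Trees), they prove $h^a\le h^d\le (h^a)^2$.

Since a DDT can be exponentially large, they propose to model its work on a single input. Their greedy algorithm has depth at most $h^a\ln\gamma(\varnothing)+1$, where $\gamma$ is an uncertainty measure that must be supplied. They find such a measure for the set of applicable DRs and for a generalization of that task, but not for the other four examples.

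Counting is harder than listing because of cancellation. The number of applicable DRs can be determined while the status of every individual DR is still unknown. We overcome this difficulty for all *additive* maps, in which the solution is the sum of the decisions of the applicable DRs in an abelian group. For a DRS with $m$ DRs over $n$ features with $k$ values, we obtain the following results.

- For every additive map and all positive feature costs, $h^d\le(3\ln m+1)\,h^a$ (Theorem 2). The ratio can be as large as $\log_2m$.
- For the same maps and costs, a polynomial-time algorithm models a DDT of depth $O(h^*\log^2m)$, where $h^*\le h^a$ is a linear programming relaxation (Theorem 5). Thus no DT, even a randomized one, beats it by more than a factor $O(\log^2m)$.
- Every additive map has an uncertainty measure with $\gamma(\varnothing)\le(kn)^{O(\log m)}$. A polynomial bound is impossible in general (Theorem 7).
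- For products of decisions in a fixed finite monoid and unit costs, $h^d=O(h^a\log m)$ holds exactly for nilpotent groups. Under the Exponential Time Hypothesis, these are also the only monoids that allow polynomial-time modeling with any multiplicative guarantee (Theorem 8).
- For $\{0,1\}$-valued real sums over binary features of unit cost, sensitivity, degree, $h^a$, randomized depth and $h^d$ agree within a factor $O(\log^6m)$ (Theorem 9).

This classifies the five examples of [1]. The set and the number of applicable DRs have a logarithmic gap between $h^d$ and $h^a$, and admit efficient modeling. For the other three, the gap can be $m$.

In query complexity, $h^d$ and $h^a$ are denoted by $D$ and $C$ [3]. For real functions of binary features, the least possible $m$ is called the *generalized sparsity* [4]. To our knowledge, no bound on $D/C$ polylogarithmic in this quantity was known. The closest results are of three kinds.

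First, Midrijānis [5] proved that $D$ is at most block sensitivity times degree; see [6] for related bounds with rational degree. However, a single DR can have degree $n$. Second, the goal functions of Deshpande, Hellerstein and Kletenik [7] bound $D/C$ logarithmically when both a short DNF and a short CNF are available. Third, Tsang, Wong, Xie and Zhang [8] used the fact that computing a certificate halves the Fourier sparsity. That argument works in any fixed product basis. Knop, Lovett, McGuire and Yuan [9] developed a detailed theory for the basis of monotone monomials.

Sums of DRs go beyond these cases, and their representation is not unique. Chattopadhyay, Dahiya and Lovett [4] give a function of constant generalized sparsity that is exponentially dense in every shifted monomial basis. They also observe that the Sink function is a sum of $O(\sqrt n)$ DRs, although its DTs have size $2^{\Omega(\sqrt n)}$. For comparison with the second result above, the best known bound for general Boolean functions in terms of the randomized depth $R$ is $D=O(R^{2.943})$, and quadratic gaps occur; see [10].

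Our algorithm starts from a classical idea of Moshkov [11] and Hegedűs [12]: consider the most popular value of each feature, and take a certificate for the resulting tuple. The new step concerns certificates that contradict few DRs. Such a certificate yields an identity among the DRs. Subtracting this identity allows us to discard the DRs that *remain possible*, instead of those that have been ruled out.

Section 2 contains definitions, and Section 3 contains examples. Section 4 compares DDTs and NDTs. Section 5 gives the polynomial-time algorithm. Sections 6, 7 and 8 treat uncertainty measures, monoids and sensitivity. Section 9 concludes.

## 2. Definitions

### 2.1. DRSs—Decision Rule Systems

The features $f_1,\dots,f_n$ take values in $E_k=\{0,\dots,k-1\}$, where $k\ge2$.

**Definition 1** *A DR $r$ is an expression*
$$(f_1\in U_1)\wedge\dots\wedge(f_n\in U_n)\to d_r,$$
*where the sets $U_i=U_i(r)\subseteq E_k$ are nonempty. A DRS $S$ is a list of $m\ge1$ DRs.*

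Conditions with $U_i=E_k$ are omitted. The number of remaining conditions, possibly zero, is the *length* of $r$. In [1], every remaining condition is an equation.

A value $a$ of $f_i$ *contradicts* $r$ if $a\notin U_i(r)$. The DR $r$ is *applicable* for $x\in E_k^n$ if no $x_i$ contradicts it. We put $\chi_r(x)=1$ in this case and $\chi_r(x)=0$ otherwise.

**Definition 2** *Let the decisions of $S$ belong to an abelian group $G$. The additive solution map of $S$ is*
$$\varphi(x)=\sum_{r\in S}\chi_r(x)\,d_r .$$

Suitable decisions give the following maps:

- the number of applicable DRs ($G=\mathbb Z$ and all $d_r=1$);
- the set of applicable DRs, or the numbers of votes for the different decisions (unit vectors as decisions);
- the decision of the applicable DR, when the DRs are pairwise incompatible;
- the output of a sum of regression trees with $m$ leaves in total, where $E_k$ indexes the intervals between thresholds.

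For a consistent system $\alpha$ of equations $f_i=a$, the features absent from $\alpha$ are called *free*. We write $\varphi_\alpha$ for the function of the free features obtained by substituting $\alpha$ into $\varphi$. If $\varphi$ is additive, then $\varphi_\alpha$ is a sum of at most $m$ DRs.

"Polynomial time" means polynomial in $n$, $k$, $m$ and the bit length of the numerical data. Addition, negation and comparison in $G$ count as single operations. In asymptotic bounds we assume $m\ge2$.

### 2.2. DTs—Decision Trees

We use DDTs and NDTs as defined in [1]. Each feature $f_i$ has a rational cost $c_i>0$, and $c(A)=\sum_{i\in A}c_i$. The *depth* of a DT is the maximum total cost of the features on a full path. Costs are arbitrary in Sections 4 and 5, and equal to 1 in Sections 3 and 6–8. The minimum depths of a DDT and an NDT computing $\varphi$ are $h^d(\varphi)$ and $h^a(\varphi)$.

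**Definition 3** *A block for $x$ is a set $\{i:y_i\ne x_i\}$ with $\varphi(y)\ne\varphi(x)$. A certificate for $x$ is a set $A\subseteq\{1,\dots,n\}$ that meets every block for $x$. A fractional certificate for $x$ is a vector $w\ge0$ with $w(B)=\sum_{i\in B}w_i\ge1$ for every such block $B$. Its cost is $\sum_ic_iw_i$.*

Thus $A$ is a certificate for $x$ exactly when fixing the values $x_i$, $i\in A$, makes $\varphi$ constant. By Lemma 2 of [1], whose proof also works with costs, $h^a(\varphi)$ is the maximum over $x$ of the least cost of a certificate for $x$.

Let $h^*(\varphi,x)$ be the least cost of a fractional certificate for $x$, and let $h^*(\varphi)=\max_xh^*(\varphi,x)$. Then $h^*\le h^a\le h^d$. Neither $h^*$ nor $h^a$ increases when we pass from $\varphi$ to $\varphi_\alpha$.

A randomized DT with error at most $1/3$ must, on input $x$, inspect each block for $x$ with probability at least $1/3$. Tripling its query probabilities therefore gives a fractional certificate. Hence its depth is at least $h^*/3$ (compare [13]).

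## 3. Preliminary Discussion

Consider first the $2n$ DRs with left parts $f_i=0$ and $f_i=1$, where $k=2$. Listing the applicable DRs requires all $n$ features, but their number is always $n$. So counting cannot be reduced to listing without an unbounded loss.

Next, let $Q_{a,t}$ consist of $a$ DRs of length $t$ on disjoint sets of binary features, with all conditions of the form $f_i=1$. Put
$$\nu_{a,t}=\prod_{r\in Q_{a,t}}(1-\chi_r).$$
This function equals 1 exactly when no DR is applicable. One applicable DR, or one zero from each DR, is a certificate, so $h^a(\nu_{a,t})\le\max(a,t)$. The polynomial $\nu_{a,t}$ has degree $at$, so $h^d(\nu_{a,t})=at$.

Give every DR of $Q_{t,t}$ the decision 1. Then the existence map, the set of decisions and the most frequent decision (as defined in [1]) each carry the same information as $\nu_{t,t}$. For these three maps, $h^d/h^a\ge t=m$.

On the other hand, expanding the product writes $\nu_{a,t}$ as a sum of $2^a$ DRs with decisions $\pm1$. Taking $a=t$ gives an additive map with
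$$h^d/h^a\ge\log_2m. \tag{1}$$

Negative decisions are not essential here. For a DR $r$ of length $l$, the function $1-\chi_r$ is a sum of $l$ DRs with decision 1, distinguished by the first violated condition. Hence $\nu_{t,t}$ is, up to an additive constant, the number of applicable DRs in a system of at most $t^22^t$ DRs. For counting, the ratio can therefore be $(1-o(1))\log_2m$.

## 4. Comparative Analysis of DDTs and NDTs

Let $\varphi$ be the additive map of a DRS $S$ with $m$ DRs. Suppose that a procedure returns a certificate of cost at most $H$ for any restriction $\varphi_\alpha$ and any tuple of values of the free features.

The following algorithm models a DDT on an unknown tuple $\bar b$. It keeps the system $\alpha$ of answers received. It also keeps a list $R$ of DRs over the free features such that
$$\varphi_\alpha=\text{const}+\sum_{r\in R}\chi_r\,d_r. \tag{2}$$

**Algorithm $\mathcal V$**

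*Step 1:* Set $\alpha:=\varnothing$ and $R:=S$.

*Step 2:* If $\varphi_\alpha$ is constant, return its value. Otherwise, for each free feature $f_i$, choose a value $x_i$ that contradicts the fewest DRs of $R$. Let $p_i$ be the fraction of $R$ that it contradicts. Obtain a certificate $A$ for $x$ with respect to $\varphi_\alpha$, with $c(A)\le H$. If $\sum_{i\in A}p_i\ge1/3$, go to Step 3. Otherwise, go to Step 4.

*Step 3:* Choose $i\in A$ maximizing $p_i/c_i$, and compute $f_i$. Remove from $R$ the DRs contradicted by $b_i$. Go to Step 5.

*Step 4:* Compute $f_i$ for all $i\in A$. Let $X$ consist of the DRs of $R$ contradicted by no $x_i$, $i\in A$. Let $Z$ consist of those contradicted by no $b_i$, $i\in A$. Replace $R$ by the shorter of two lists:

(a) the list $Z$;

(b) the list $Z\setminus X$, together with the DRs of $X\setminus Z$ with negated decisions.

*Step 5:* Add the new answers to $\alpha$. Delete all conditions on the newly computed features from the DRs of $R$. Go to Step 2.

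**Lemma 1** *Algorithm $\mathcal V$ models a DDT that computes $\varphi$ and has depth at most $(3\ln m+1)H$.*

*Proof.* A nonconstant function has no empty certificate, so every iteration computes a new feature. Every choice depends only on earlier answers. Hence the algorithm describes a DDT, and by Step 2 its output is correct.

Step 3 and choice (a) clearly preserve (2). For choice (b), let $\chi'_r$ be the indicator of $r$ after its conditions on $A$ are deleted. Since $A$ is a certificate for $x$, the function $\sum_{r\in X}\chi'_rd_r$ is constant. Up to a constant, the new restriction of $\varphi$ is
$$\sum_{r\in Z}\chi'_rd_r=\sum_{r\in X}\chi'_rd_r+\sum_{r\in Z\setminus X}\chi'_rd_r-\sum_{r\in X\setminus Z}\chi'_rd_r .$$
So (b) also preserves (2).

We claim that an iteration of cost $q$ multiplies $|R|$ by at most $e^{-q/(3H)}$.

In Step 3 we have $p_i/c_i\ge\sum_{j\in A}p_j/c(A)\ge1/(3H)$. By the choice of $x_i$, the value $b_i$ contradicts at least $p_i|R|$ DRs. So $|R|$ is multiplied by at most $1-p_i\le e^{-c_i/(3H)}$.

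In Step 4 we have $|X|\ge(1-\sum_{i\in A}p_i)|R|>\frac23|R|$. The total length of the two lists is
$$|Z|+|Z\setminus X|+|X\setminus Z|=|X|+2|Z\setminus X|\le2|R|-|X|<\tfrac43|R|.$$
So $|R|$ is multiplied by less than $2/3<e^{-1/3}$, while $q\le H$. This proves the claim.

By (2), the list $R$ is nonempty when the last iteration begins. Therefore the earlier iterations cost at most $3H\ln m$ in total. The last one costs at most $H$. □

**Theorem 2** *Let $\varphi$ be the additive map of a DRS with $m$ DRs over any abelian group. For any positive feature costs,*
$$h^a(\varphi)\le h^d(\varphi)\le(3\ln m+1)\,h^a(\varphi).$$

*Proof.* Every DDT is an NDT. For the upper bound, apply Lemma 1 with certificates of minimum cost and $H=h^a(\varphi)$. □

The factor does not depend on $n$, $k$, the group or the lengths of the DRs. By (1), its order of growth cannot be improved.

## 5. A Polynomial-Time Approach to Modeling the Operation of a DDT

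To implement Algorithm $\mathcal V$, we must test constancy and find cheap certificates.

Fix an additive map $\varphi$ with $m$ DRs and a tuple $x$. Put $g=\varphi-\varphi(x)$. This is a sum of $m+1$ DRs, one of which has length zero. In this section, $r$ ranges over these $m+1$ DRs, and
$$N_r=\{i:x_i\notin U_i(r)\},\qquad\lambda=\log_2(m+1).$$

The first lemma adapts the identity test of Raz and Shpilka [14], with weights, and with lattices in place of vector spaces.

**Lemma 3** *Given rational $w\ge0$, one can in polynomial time find a block $B$ for $x$ minimizing $w(B)$, or report that $\varphi$ is constant.*

*Proof.* For a prefix $y\in E_k^j$, let $v(y)\in\{0,1\}^{m+1}$ indicate the DRs not contradicted by $y$. Let the *price* of $y$ be the sum of $w_i$ over $i\le j$ with $y_i\ne x_i$.

We construct sets $P_j\subseteq E_k^j$ with the following property. For each $y\in E_k^j$, the vector $v(y)$ is an integer combination of vectors $v(y')$, where $y'\in P_j$ and the price of $y'$ does not exceed that of $y$.

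The set $P_0$ consists of the empty prefix. To obtain $P_{j+1}$, scan the one-symbol extensions of the members of $P_j$ in order of nondecreasing price. Keep an extension if its vector is outside the lattice generated by the vectors kept so far. Appending a fixed symbol multiplies all vectors coordinatewise by one fixed vector, and adds the same amount to all prices. Hence the property is preserved.

At most $m+1$ kept vectors increase the rank of the lattice. Each of these multiplies its determinant (covolume) by at most $\sqrt{m+1}$. Every other kept vector divides the determinant by at least 2. The determinant starts at 1 and is never below 1. Therefore $|P_j|\le(m+1)(1+\lambda/2)$. Lattice membership is decidable in polynomial time [15].

Finally, for $y\in E_k^n$ we have $g(y)=\sum_rv(y)_r\,d_r$. If $g(y)\ne0$, then $g(y')\ne0$ for some $y'\in P_n$ of no greater price. So it suffices to inspect $P_n$. □

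Without cancellation, every minimal block would be one of the sets $N_r$. The next lemma shows that cancellation changes this only slightly.

**Lemma 4** *For every inclusion-minimal block $B$ for $x$, there is a DR $r$ with $N_r\subseteq B$ and $|B\setminus N_r|\le\lambda$.*

*Proof.* Choose $y$ that differs from $x$ exactly on $B$ and has $g(y)\ne0$. For $I\subseteq B$, let $y^I$ agree with $x$ on $I$ and with $y$ elsewhere. By minimality, $g(y^I)=0$ whenever $I\ne\varnothing$. Thus, for every $J\subseteq B$,
$$0\ne g(y)=\sum_{I\subseteq J}(-1)^{|I|}g(y^I)=\sum_r\mu_{r,J}\,d_r,$$
where
$$\mu_{r,J}=\prod_{i\notin J}[y_i\in U_i(r)]\ \prod_{i\in J}\bigl([y_i\in U_i(r)]-[x_i\in U_i(r)]\bigr)$$
and square brackets denote indicators. So each $J$ has some $r$ with $\mu_{r,J}\ne0$.

Suppose $\mu_{r,J}\ne0$. For $i\notin B$ we have $x_i=y_i\in U_i(r)$, so $N_r\subseteq B$. For $i\in B\setminus N_r$, we must have $i\in J$ exactly when $y_i\notin U_i(r)$. Hence $r$ determines $J\setminus N_r$, and it serves at most $2^{|N_r|}$ sets $J$. Therefore
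$$2^{|B|}\le\sum_{r:\,N_r\subseteq B}2^{|N_r|}.$$
One of the at most $m+1$ terms is at least $2^{|B|}/(m+1)$. □

**Theorem 5** *Let $\varphi$ be an additive map with $m$ DRs and positive rational feature costs.*

*(a) For a given $x$, a certificate of cost at most $4\log_2(m+1)\,h^*(\varphi,x)$ can be found in polynomial time.*

*(b) A deterministic polynomial-time algorithm models a DDT that computes $\varphi$ and has depth at most*
$$4\log_2(m+1)\,(3\ln m+1)\,h^*(\varphi).$$

*Proof.* (a) Lemma 3 is a separation oracle for the linear program defining $h^*(\varphi,x)$. The ellipsoid method [15] therefore finds an optimal fractional certificate $w$ in polynomial time.

There are at most $m$ sets $N_r$ with $w(N_r)\ge1/2$, and $2w$ is a fractional hitting set for them. By Chvátal's analysis [16], the greedy algorithm finds a hitting set $A_1$ for them whose cost is at most $1+\frac12+\dots+\frac1m\le\lambda$ times the cost of $2w$. Put $A_2=\{i:w_i\ge1/(2\lambda)\}$. Each of $A_1$ and $A_2$ costs at most $2\lambda\,h^*(\varphi,x)$.

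Suppose that $A_1\cup A_2$ misses a block. Then it misses a minimal block $B$. Take $r$ from Lemma 4. Since $N_r$ misses $A_1$, we have $w(N_r)<1/2$. Since $B$ misses $A_2$, we have $w(B\setminus N_r)\le1/2$. So $w(B)<1$, a contradiction.

(b) Run Algorithm $\mathcal V$, using Lemma 3 to test constancy and part (a) to find certificates for $\varphi_\alpha$. There are at most $n$ iterations. Lemma 1 applies with $H=4\lambda\,h^*(\varphi)$. □

For monotone monomials and unit costs, the existence of certificates within a logarithmic factor of the fractional optimum was proved in [9] at the all-zero tuple. The order of the factor in (a) is optimal unless P = NP. Indeed, for the counting task and a tuple with no applicable DR, the certificates are the hitting sets of the sets $N_r$, so the hardness of set cover [17] applies.

## 6. Uncertainty Measures for Additive Maps

Let $\gamma$ assign nonnegative integers to consistent equation systems. Call $\gamma$ *regular* if it is nonincreasing and
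$$\gamma(\alpha)-\gamma(\alpha\cup\{e\})\ \ge\ \gamma(\beta)-\gamma(\beta\cup\{e\}) \tag{3}$$
whenever $\alpha\subseteq\beta$ and $e$ is an equation on a feature absent from $\beta$. We call the two sides of (3) the *decrements* at $\alpha$ and at $\beta$.

An *uncertainty measure* for $\varphi$ is a regular function that vanishes exactly when $\varphi_\alpha$ is constant. Definition 13 of [1] states (3) only for $\alpha=\varnothing$, but the proof of Lemma 4 there uses the general form, which we adopt. For Boolean functions, $\gamma(\varnothing)-\gamma$ is then a goal function in the sense of [7, 18].

Let $X=X_1\times\dots\times X_n\subseteq E_k^n$ be a nonempty box. Let $X(\alpha)$ be the set of its tuples that satisfy $\alpha$. We say that $\alpha$ *fits* $X$ if $X(\alpha)\ne\varnothing$.

**Lemma 6** *Sums of regular functions are regular. In addition, the following hold.*

*(a) Let $E$ be a set of equations, and let $\gamma$ be regular on the systems disjoint from $E$. Setting $\gamma=0$ on all other systems gives a regular function.*

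*(b) Let $\gamma$ be regular on the systems that fit $X$, and let it vanish there exactly when a function $g$ is constant on $X(\alpha)$. Raising $\gamma$ to 1 wherever this constant is nonzero preserves regularity on these systems.*

*Proof.* The claim about sums is immediate. In both (a) and (b), the new function is clearly nonincreasing. It remains to check (3).

(a) If $\beta$ meets $E$, the decrement at $\beta$ is zero. Otherwise, if $e\in E$, the two decrements are $\gamma(\alpha)\ge\gamma(\beta)$. In the remaining case they are unchanged.

(b) If $g$ is constant on $X(\beta)$, the decrement at $\beta$ is zero. Otherwise, $g$ is nonconstant on $X(\alpha)$ too. The decrement at $\alpha$ then falls by 1 if $g$ is a nonzero constant on $X(\alpha\cup\{e\})$, and is unchanged if not. Whenever it falls, so does the decrement at $\beta$. □

**Theorem 7** *Every additive map with $m$ DRs has an uncertainty measure with*
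$$\gamma(\varnothing)\le(2kn)^{2+\log_{3/2}m},$$
*whose values can be computed in time $(kn)^{O(\log m)}$. For the additive map $\nu_{a,t}$, which has $m=2^a$ and $n=at$, every uncertainty measure satisfies $\gamma(\varnothing)\ge(n/\log_2m)^{\log_2m}$.*

*Proof.* Put $q(0)=0$ and $q(m)=(2kn)^{1+\log_{3/2}m}$ for $m\ge1$. For every sum $g$ of $m$ DRs and every box $X$, we construct a regular function $\zeta_{g,X}\le q(m)$. It will vanish at $\alpha$ exactly when $g$ is zero on all of $X(\alpha)$. We use induction on $m$, and then on $\sum_i|X_i|$. For $m=0$, take $\zeta_{g,X}=0$.

*Case 1: some value $a\in X_i$ contradicts at least $m/3$ DRs.* Split $X$ into the boxes $X'$ and $X''$ whose $i$th sides are $\{a\}$ and $X_i\setminus\{a\}$. On $X'$, the function $g$ equals a sum $g'$ of at most $2m/3$ DRs. Put
$$\zeta_{g,X}=\zeta_{g',X'}+\zeta_{g,X''},$$
omitting the last term if $X''$ is empty.

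*Case 2: there is no such value.* Put $a_i=\min X_i$. For $a\in X_i\setminus\{a_i\}$, let $g_{i,a}$ be the difference of the functions obtained from $g$ by substituting $f_i=a$ and $f_i=a_i$. Only DRs contradicted by exactly one of these two values contribute to it. So $g_{i,a}$ is a sum of fewer than $2m/3$ DRs. Define
$$\Gamma_{g,X}(\alpha)=\sum_{i:\ f_i\text{ free in }\alpha}\ \ \sum_{a\in X_i\setminus\{a_i\}}\zeta_{g_{i,a},X}(\alpha). \tag{4}$$
This function is regular by Lemma 6(a), applied to each term with $E$ the set of equations on $f_i$. If $\alpha$ fits $X$, then $\Gamma_{g,X}(\alpha)=0$ exactly when no change of one free feature alters $g$ within $X(\alpha)$. That is, it vanishes exactly when $g$ is constant on $X(\alpha)$. Apply Lemma 6(b), and then extend by zero to the systems that do not fit $X$, using Lemma 6(a). The result is $\zeta_{g,X}$.

To bound the values, put $q'=\max\{1,q(\lfloor2m/3\rfloor)\}$. With $g$ unchanged, Case 1 can occur at most $kn$ times in succession, and each occurrence contributes at most $q'$. The final occurrence of Case 2, if any, contributes at most $knq'$. Hence $\zeta_{g,X}\le2knq'\le q(m)$.

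Now that all the functions $\zeta$ are defined, use (4) with $g=\varphi$ and $X=E_k^n$. This gives an uncertainty measure bounded by $kn\,q(m)$. The same recursion evaluates it with $(kn)^{O(\log m)}$ calls. The modification in Lemma 6(b) requires evaluating $g$ at only one tuple.

For the lower bound, we use a theorem of Bach, Dusart, Hellerstein and Kletenik [18]. It states that the least value of a goal function for a read-once Boolean function is the product of its minimum DNF and CNF sizes. The function $\nu_{a,t}$ is read-once, and its minimum DNF has $t^a$ terms. □

With this measure, the greedy algorithm of [1] has depth $O(h^a\log m\log(kn))$. The lower bound shows that its guarantee $h^a\ln\gamma(\varnothing)+1$ cannot yield Theorem 2.

The measure also controls average depth. For independent features with known distributions, the adaptive greedy algorithm is within a factor $\ln\gamma(\varnothing)+1$ of the minimum expected depth [19]. Hence additive maps admit an $O(\log m\log(kn))$-approximation for expected depth, with quasi-polynomial time per input.

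## 7. Other Ways of Combining Decisions

Fix a finite monoid $M$ with more than one element. For a DRS with decisions in $M$, the *product map* multiplies the decisions of the applicable DRs in the order of the list. Existence, the union of decisions, the maximum decision and the first applicable decision are examples.

Let $\rho_M(m)$ be the supremum of $h^d/h^a$ over all nonconstant product maps with at most $m$ DRs.

The proof below uses two ideas from the theory of programs over groups. Nilpotent groups compute polynomials of bounded degree, and commutators compute conjunctions [20]. For related uses of commutators in lower bounds, see [21].

**Theorem 8** *The following statements hold, with constants depending on $M$.*

*(a) If $M$ is a nilpotent group, then $\rho_M(m)=\Theta(\log m)$, and a polynomial-time algorithm models a DDT of depth $O(h^*\log^2m)$.*

*(b) If $M$ is a group that is not nilpotent, then $\rho_M(m)=\Omega(\log^2m)$.*

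*(c) If $M$ is not a group, then $\rho_M(m)\ge m$.*

*In cases (b) and (c), assume the Exponential Time Hypothesis. Then no polynomial-time algorithm models DDTs of depth at most $K h^d$, even if the finite factor $K$ may depend on the DRS.*

*Proof.* (a) A finite nilpotent group is a direct product of $p$-groups. Let $P$ be one of these factors. In the group algebra $\mathbb F_p[P]$, the ideal generated by the elements $d-1$, $d\in P$, is nilpotent [22]. Let its $c$th power be zero, and let $d_j$ be the component in $P$ of the $j$th decision. The component of the solution in $P$ is
$$\prod_{j=1}^m\bigl(1+\chi_{r_j}(d_j-1)\bigr)=\sum_{|J|<c}\ \Bigl(\prod_{j\in J}\chi_{r_j}\Bigr)\prod_{j\in J}(d_j-1),$$
with products taken in increasing order of $j$.

A conjunction of left parts is either a left part or identically false. So this component is an additive map with at most $(m+1)^c$ DRs. Combine the components in the direct sum of the additive groups of the algebras. We obtain an additive map with $m^{O(1)}$ DRs that is an injective recoding of $\varphi$. Theorems 2 and 5 give the upper bounds.

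For the lower bound, take $d\ne1$ in $M$. The function $d^{\nu_{t,t}}$ is the product map of $2^t$ DRs with decisions $d^{\pm1}$. Its ratio is at least $t$.

(b) For every $t$ there are $d_1,\dots,d_t\in M$ whose left-normed commutator $[d_1,\dots,d_t]$ is not 1. This commutator is a word of length less than $2^{t+1}$ in the elements $d_j^{\pm1}$. It becomes 1 if any $d_j$ is replaced by 1.

Split any given $t^2$ DRs into $t$ groups of size $t$. Let $u_j$ be the product of $1-\chi_r$ over the $j$th group. Expanding $u_j$ shows that $d_j^{\pm u_j}$ is a product map with at most $2^t$ DRs. Therefore
$$[d_1^{u_1},\dots,d_t^{u_t}]$$
is a product map with at most $2^{2t+1}$ DRs. It equals a fixed element other than 1 if none of the given DRs is applicable, and equals 1 otherwise. Applying this construction to $Q_{t^2,t^2}$ gives a ratio of at least $t^2$.

(c) Every element of a finite monoid has an idempotent power. Since $M$ is not a group, it therefore has an idempotent $e\ne1$. If all decisions are $e$, the product map is the existence map. Now use $Q_{m,m}$.

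For the last assertion, take a 3-DNF with $q\ge1$ consistent terms. View its terms as DRs, repeating some if necessary. In time $2^{O(\sqrt q)}$, the construction in (b) or (c) gives a product map that is constant exactly when the DNF is a tautology.

An algorithm with the stated guarantee computes no feature if the map is constant, and computes at least one otherwise. It would therefore decide tautology in time $2^{O(\sqrt q)}$. This contradicts the Exponential Time Hypothesis, by the sparsification lemma [23]. □

The argument for (c) also applies to the set of decisions and to the most frequent decision. For these two maps and the existence map, the reduction takes polynomial time, so the assumption P ≠ NP suffices.

## 8. Sensitivity and Degree of Boolean Sums

Let $k=2$. The *sensitivity* $s$ of a Boolean function is the maximum, over all tuples, of the number of one-element blocks. Its *degree* is the degree of its real multilinear polynomial. We use the theorem of Nisan and Szegedy [24] that sensitivity is at most twice the square of the degree.

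The proof below combines the pointwise noise stability of functions of low sensitivity [25] with random restrictions of sparse polynomials, as used in [9].

**Theorem 9** *Let $\varphi:\{0,1\}^n\to\{0,1\}$ be a nonconstant sum of $m$ DRs with real decisions. Let $s$ be its sensitivity and $\delta$ its degree. Then*
$$h^*(\varphi)=O(s\log^3m)\qquad\text{and}\qquad s=O(\delta\log m).$$
*Consequently, $h^d(\varphi)=O(s\log^5m)$ and $h^d(\varphi)=O(\delta\log^6m)$.*

*Proof.* Put $\ell=\lceil\log_2(100m)\rceil$. We identify sets of features with binary vectors.

*The first bound.* Put $t=4\ell^2$, $\tau=1/(100s)$ and $L=(t+\ell)/\tau$. Suppose that $K=h^*(\varphi,x)\ge8e\ell L$ for some $x$. By linear programming duality, there is a distribution on the blocks for $x$ under which each feature appears with probability at most $1/K$. Draw $B_1,\dots,B_t$ independently from it.

Independently, give each feature an exponential clock of rate 1. Let $y$ be the set of features whose clocks ring before time $\tau$. If we start at a fixed tuple $z$ and flip each feature when its clock rings, the value of $\varphi$ changes at rate at most $s$. Hence
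$$\Pr[\varphi(z\oplus y)\ne\varphi(z)]\le s\tau=0.01 .$$

Define, for $u\in\{0,1\}^t$,
$$\psi(u)=\varphi(x\oplus y\oplus u_1B_1\oplus\dots\oplus u_tB_t).$$
By the last inequality and Markov's inequality, with probability at least $0.97$ we have $\psi(0)=\varphi(x)$, and at least $t/2$ unit vectors $u$ have $\psi(u)\ne\varphi(x)$. In this event $\psi$ has sensitivity at least $2\ell^2$, so its degree is at least $\ell$.

Each coordinate of $y$ takes a prescribed value with probability at most $e^{-\tau}$. So the probability that some DR longer than $L$ is applicable at one of the $2^t$ tuples defining $\psi$ is at most $m2^te^{-\tau L}\le0.01$.

A DR of length at most $L$ shares a feature with $B_j$ with probability at most $L/K$. So the probability that some such DR meets at least $\ell$ of the blocks is at most
$$m\binom t\ell\Bigl(\frac LK\Bigr)^{\ell}\le m\Bigl(\frac{4e\ell L}{K}\Bigr)^{\ell}\le m2^{-\ell}\le0.01 .$$

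Outside these two events, $\psi$ is a sum of functions that each depend on fewer than $\ell$ variables. Its degree is then less than $\ell$. With positive probability both conclusions about the degree hold, a contradiction. Thus $h^*(\varphi)<8e\ell L=O(s\ell^3)$.

*The second bound.* If $\delta\le\ell$, then $s\le2\delta^2\le2\ell\delta$. So let $\delta>\ell$. After complementing features and fixing some of them, we may assume that there are $s$ features and that each is sensitive at the zero tuple.

Keep each feature with probability $1/2$, and fix the others to 0. A DR with $j$ conditions of the form $f_i=1$ survives with probability $2^{-j}$. If it survives, it expands into at most $2^j$ monomials in the variables $1-f_i$. The expected total number of monomials is thus at most $m$. So some outcome keeps $s'\ge s/2$ features and has at most $2m$ monomials. After like terms are collected, all monomials have degree at most $\delta$.

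Suppose that $s'\ge12\ell\delta$. Keep a uniformly random set of $2\ell^2$ of these features, and fix the rest to 0. A given monomial retains at least $\ell$ variables with probability at most
$$\binom{2\ell^2}{\ell}\Bigl(\frac{\delta}{s'}\Bigr)^{\ell}\le\Bigl(\frac{2e\ell\delta}{s'}\Bigr)^{\ell}\le2^{-\ell}.$$
Since $2m2^{-\ell}<1$, some restriction has degree less than $\ell$. Its sensitivity is $2\ell^2$, a contradiction. Hence $s\le24\ell\delta$.

The bounds on $h^d$ now follow from Theorem 5(b). □

We have $s\le h^*\le h^a\le h^d$ and $\delta\le h^d$, and the randomized depth lies between $h^*/3$ and $h^d$. So all these measures agree within a factor $O(\log^6m)$. In particular, if two of them differ by a factor $T$ for a Boolean function, then its generalized sparsity is $2^{\Omega(T^{1/6})}$.

## 9. Conclusion

For every task that adds the decisions of the applicable rules, deterministic depth exceeds nondeterministic depth by at most a logarithmic factor, and this order is exact. The proof uses the cancellations among rules to shorten the rule system. For products in finite monoids, the bound extends to nilpotent groups and no further.

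Our polynomial-time algorithm achieves the factor $O(\log^2m)$, one logarithm more than Theorem 2. We do not know whether $O(\log m)$ is achievable in polynomial time, and we prove no hardness of approximating $h^d$ for additive maps. We also leave open whether a polylogarithmic gap follows from the weaker assumption that the matrix of $\varphi$ has rank at most $m$ for every bipartition of the features.
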